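# Minimax Simple Regret of Kendall Kernel Bandits for Top-k Recommendations

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted, convolutional and weighted convolutional Kendall kernels let a bandit algorithm learn a top-$k$ ranking of $n$ items from one scalar reward per round. Their existing analysis gives the same guarantee for all three. We ask how good a ranking can be found in $T$ rounds when the reward has bounded norm for one of these kernels. For $n\ge k^2$, we answer this up to logarithmic factors at every horizon. The standard linear bandit rate $n\sqrt{k/T}$ is optimal only at long horizons. Before then, an adaptive algorithm beats it by up to $\sqrt k$, and this advantage is lost during a phase in which the minimax simple regret decays as $T^{-1/4}$. The convolutional kernels also have a fast initial phase followed by a plateau. The upper bound learns the best ranking on nested random subsamples of the items. The lower bound makes a Kendall reward test membership in a linear code.

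## 1 Introduction

A recommendation page shows an ordered list of $k$ out of $n$ items, and often only the success of the whole page is observed. Yadav, Sheldon and Musco [1] model this full-bandit problem with three kernels. Two are the weighted (WK) and convolutional (CK) Kendall kernels of Jiao and Vert [2, 3]. The third is their own weighted convolutional (WCK) kernel. For rewards of bounded RKHS norm, they prove cumulative regret $\tilde O(n^2\sqrt T)$.

That proof uses only the feature dimension $\binom n2$. It cannot tell what the convolution buys, or whether a longer list is harder to learn. We answer both questions for *simple regret*, the suboptimality of the ranking recommended after $T$ rounds.

**Table 1:** Minimax simple regret on the unit RKHS ball for $n\ge k^2$, up to logarithmic factors.

| WK: horizon $T$ | Rate | CK and WCK: horizon $T$ | Rate |
|---|---|---|---|
| up to $n^2$ | $1$ | up to $nk$ | $1$ |
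| | | $nk$ to $n^2$ | $\sqrt{nk/T}$ |
| | | $n^2$ to $n^3/k$ | $\sqrt{k/n}$ |
| $n^2$ to $n^3/k$ | $n/\sqrt T$ | $n^3/k$ to $n^4/k^2$ | $n/\sqrt T$ |
| $n^3/k$ to $n^3k$ | $(nk/T)^{1/4}$ | $n^4/k^2$ to $n^4$ | $(k^2/T)^{1/4}$ |
| beyond $n^3k$ | $n\sqrt{k/T}$ | beyond $n^4$ | $n\sqrt{k/T}$ |

General results leave a gap of $\sqrt k$. For $A$ arms in dimension $d$, experimental design gives simple regret $O(\sqrt{d\log A/T})$; see Maiti, Xu and Jamieson [4] for recent refinements. Here this is $\tilde O(n\sqrt{k/T})$. Ma and Scarlett [5] prove a cumulative lower bound $\tilde\Omega(\sqrt{T\gamma_T})$ for general kernels, where $\gamma_T$ is the information gain. Here this is at most $\tilde O(n/\sqrt T)$ per round. Deshwal et al. [6] bound Bayesian regret for the Kendall kernel on full rankings. We know of no earlier matching bounds for the top-$k$ kernels on RKHS balls.

### 1.1 Contributions

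Our main contribution is Theorem 1, which gives the minimax simple regret of all three kernels. It rests on two results.

The first is an algorithm that, over a polynomially long range of horizons, avoids the factor $\log A\approx k\log n$ in the sample complexity. The second is a lower bound showing exactly how this factor returns as the target accuracy becomes finer.

At long horizons, we also obtain the minimax cumulative regret, $\tilde\Theta(n\sqrt{kT})$. This exceeds $\sqrt{T\gamma_T}$ by a factor of $\tilde\Omega(\sqrt k)$.

### 1.2 Organization

Section 2 describes the reward classes and states the rates. Sections 3 and 4 present the upper and lower bounds, and Section 5 discusses limitations. The appendices contain the proofs.

## 2 Kendall Reward Classes and Their Minimax Rates

**Notations:** Throughout, $k\ge2$, $n\ge k^2$, and $n$ exceeds an absolute constant. A ranking is a tuple $\pi=(\pi_1,\dots,\pi_k)$ of distinct items. We write $C,c$ for absolute constants. The number $L$ is a power of two in $[C_0\log(nT),2C_0\log(nT)]$, with $C_0$ a sufficiently large constant. The symbols $\lesssim$, $\tilde O$ and $\tilde\Theta$ hide fixed powers of $L$. A probability is *negligible* if it is at most $(nT)^{-10}$.

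### 2.1 Reward Classes

The rank weights are either $w_a=1$ or the DCG weights $w_a=1/\log_2(a+1)$ used in [1]. Both lie in $[\omega,1]$, where $\omega=1/\log_2(n+1)\ge1/L$. Set $\bar w=0$ for WK, and $\bar w=\frac1{n-k}\sum_{a>k}w_a$ for the convolutional kernels. CK is the convolutional kernel with unit weights.

By Claims 2 and 3 of [1], the unit-normalized kernels have antisymmetric features
$$\phi_{\pi_a\pi_b}(\pi)=w_aw_b/\kappa\quad(a<b),\qquad \phi_{\pi_aj}(\pi)=w_a\bar w/\kappa\quad(j\notin\pi),$$
which vanish on pairs of unlisted items. The normalizer satisfies $k\lesssim\kappa\le k$ for WK, and $\sqrt{nk}\lesssim\kappa\le\sqrt{nk}$ otherwise.

The RKHS ball of radius $B$ consists of the functions $f_\theta=\sum_{i<j}\theta_{ij}\phi_{ij}$, where $\theta$ is skew-symmetric and $\|\theta\|^2:=\sum_{i<j}\theta_{ij}^2\le B^2$. Writing a sum over unlisted items as a full sum minus a sum over listed items gives
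$$f_\theta(\pi)=\frac1{\sqrt k}\sum_aw_ag_{\pi_a}+\frac1kF_M(\pi),\qquad F_M(\pi):=\sum_{a<b}W(w_a,w_b)M_{\pi_a\pi_b}.\tag{1}$$
Here $M=k\theta/\kappa$, $g=\sqrt k\,\bar w\,\theta\mathbf 1/\kappa$, and $W(x,y)=xy-\bar w|x-y|$. For $a<b\le k$ we have $w_b^2\le W(w_a,w_b)\le w_aw_b$. Define
$$\beta=B\ \text{ for WK},\qquad\beta=B\sqrt{k/n}\ \text{ for CK and WCK}.$$
Then $\|g\|\lesssim B$ and $\|M\|_F\lesssim\beta$. Conversely, every skew-symmetric $M$ with $M\mathbf 1=0$ and $\|M\|_F\le\beta$ gives a reward in the ball, with $g=0$. Thus convolution adds an item-level term and shrinks the pairwise term by $\sqrt{k/n}$.

### 2.2 Minimax Rates

In round $t$, a policy plays a ranking $\pi^t$ and observes $f_\theta(\pi^t)$ plus independent $\mathcal N(0,1)$ noise. After $T$ rounds it outputs $\hat\pi$. Let
$$r_T^*=\inf_{\text{policies}}\ \sup_{\|\theta\|\le B}\mathbb E\big[\max_\pi f_\theta(\pi)-f_\theta(\hat\pi)\big],$$
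$$\Psi=\min\Big\{\beta,\ \ \frac n{\sqrt T}+\Big(\frac{nk\beta^2}T\Big)^{1/4},\ \ n\sqrt{\frac kT}\Big\}.$$

**Theorem 1.** *For all $T\ge1$ and $0<B\le1$,*
$$r_T^*=\tilde\Theta(\Psi)\ \text{ for WK},\qquad r_T^*=\tilde\Theta\big(\min\{B,\sqrt{nk/T}\}+\Psi\big)\ \text{ for CK and WCK}.$$

**Corollary 1.** *The minimax cumulative regret is at least $Tr_T^*$. It is $\tilde\Theta(n\sqrt{kT})$ whenever $\beta^2T\ge n^3k$.*

The first statement follows by outputting a uniformly random played ranking. For the second, Thompson sampling has Bayesian regret $O(\sqrt{dT\log A})$ in any linear bandit with bounded means and unit Gaussian noise [7]. Step 5 of Appendix A.3 converts this into a worst-case bound.

## 3 Proposed Subsampling Algorithm

We first show that rankings can simulate sparse bilinear measurements. Let $\mathcal K=\{u\in\mathbb R^n:\|u\|_\infty\le1,\ \|u\|_1\le k\}$.

**Claim 1.** *For $u,v\in\mathcal K$, each of the functionals $\lambda(\theta)=u^\top Mv/k$ and $\lambda(\theta)=u^\top g/\sqrt k$ can be written as $\sum_\pi\mu(\pi)f_\theta(\pi)$, where $\mu$ does not depend on $\theta$ and $\|\mu\|_1\lesssim1$.*

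To *probe* $\lambda$ is to play $\pi\sim|\mu|/\|\mu\|_1$. Multiplying the reward by $\|\mu\|_1\operatorname{sign}\mu(\pi)$ gives an unbiased, $\tilde O(1)$-subgaussian estimate of $\lambda(\theta)$.

Next we subsample the items. The *rates* are $1,\frac12,\dots,p_0$, where $1/k\le p_0<2/k$. Draw independent uniform $U_i,U_i'\in[0,1]$, and put $S_p=\{i:U_i\le p\}$ and $S'_p=\{i:U_i'\le p\}$.

Subsampling at rate $p$ is accurate only for items whose row $M_i$ has small norm. Given $\epsilon\in(0,1]$, let $h_i$ be the smallest rate $p$ with $\|M_i\|^2\le p\epsilon^2$, or $1$ if there is none. Retaining item $i$ with probability $h_i$ is a form of length-squared sampling [8]. The $h_i$ are unknown, but the retained items can be found.

**Claim 2.** *In $\tilde O(n^2/\epsilon^2)$ rounds one can compute a set $H$ with $\mathbb E|H|\lesssim n/k+\beta^2/\epsilon^2$ that, except with negligible probability, contains every $i$ with $\min(U_i,U'_i)\le h_i$.*

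The algorithm is stated for a prior on $\theta$, which duality later removes. A *design* is a distribution over the functionals of Claim 1.

**Algorithm 1** Subsampled Posterior Exploration

*Input:* horizon $T$, accuracy $\epsilon$, and a prior.

1. Draw the subsamples and compute $H$ by Claim 2.
2. In each remaining round, choose uniformly among the $\tilde O(1)$ posterior-dependent designs of Appendix A.3. Probe a functional drawn from the chosen design.
3. Choose one of these rounds uniformly at random. Output a maximizer of the posterior mean reward at the start of that round.

**Theorem 2.** *The upper bounds of Theorem 1 hold.*

Appendix A gives the proof, which builds on the information-ratio method of Russo and Van Roy [7]. Compressed learning targets and their chaining appear in [9, 10]. Our target at rate $p$ is the part of the best ranking inside the subsample, whose entropy is only $\tilde O(pk)$. One list can test $1/p$ posterior samples of this target at once, and the norm bound limits the number of relevant directions to about $n/k+\beta^2/\epsilon^2$.

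## 4 Lower Bounds

Two of the bounds adapt known arguments. Part (a) below is a needle-in-a-haystack argument as in [5]. Part (b) is a weighted version of the bound for $k$-subsets in [4].

**Proposition 1.** *(a) For all three kernels, $r^*_T\gtrsim\min\{\beta,n/\sqrt T\}$. (b) For CK and WCK, $r_T^*\gtrsim\min\{B,\sqrt{nk/T}\}$.*

The remaining phases need an instance that defeats subsampling. We hide about $nq/k$ groups of mutually reinforcing items, each of which spells a word of length $q$. A known part of the reward makes a group profitable if its word belongs to a linear code, and unprofitable if its word is random. Codewords look random until $\tilde\Omega(q)$ of their symbols have been read.

**Theorem 3.** *For all three kernels and every power of two $q$ with $L^{30}\le q\le k/L^{40}$,*
$$r_T^*\gtrsim\min\big\{\beta\sqrt{k/(nq)},\ n\sqrt{q/T}\big\}.$$

Appendix B proves both results. To deduce Theorem 1, note that the two terms in Theorem 3 are equal at $q^*=\beta\sqrt{kT/n^3}$. Let $\bar q$ be the point of $[1,k]$ nearest to $q^*$. Then $\Psi$ is within a factor of two of $\min\{\beta,n\sqrt{\bar q/T}\}$. If $\bar q\le L^{71}$, apply Proposition 1(a). Otherwise apply Theorem 3 with $q\in[\bar q/(2L^{40}),\bar q/L^{40}]$. Proposition 1(b) supplies the item-level term.

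## 5 Discussion

On the unit ball, convolution reduces the number of rounds needed for a coarse recommendation from $n^2$ to $nk$. Progress then stalls at $\sqrt{k/n}$ until the pairwise term becomes learnable. For every kernel, there is a phase in which the rate does not depend on the list length. These comparisons concern different reward classes, so they do not say which kernel fits a given application best.

**Future Directions and Limitations.** The algorithm knows $B$ and $T$ and is not computationally efficient. The logarithmic factors in Theorem 3 are large, so the result describes scaling and gives no useful numbers for small $k$. We treat a fixed context and $k\le\sqrt n$. Algorithm 1 explores with poor rankings, and we do not claim that cumulative regret matches $Tr_T^*$ when $\beta^2T<n^3k$.

## A Proposed Subsampling Algorithm – Omitted Details

We prove Claim 1, Claim 2 and Theorem 2 in that order. Auxiliary symbols are local to each appendix.

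### A.1 Simulating Bilinear Measurements

*Proof of Claim 1.* By $\ell_1$–$\ell_\infty$ duality, it suffices to show $|\lambda(\theta)|\lesssim\|f_\theta\|_\infty$ for all $\theta$. Extreme points of $\mathcal K$ are differences of indicators of sets of size at most $k$. We may therefore assume that $u$ and $v$ are such indicators.

We use a padding identity. Let $A\subseteq G$ with $|A|\le m$ and $|G|=2m$, and put $t=(m-|A|)/(2m-|A|)\le\frac12$. Then
$$(1-t)\mathbf 1_A=(\mathbf 1_A+t\mathbf 1_{G\setminus A})-2t\cdot\tfrac12\mathbf 1_G.$$
Both $\mathbf 1_A+t\mathbf 1_{G\setminus A}$ and $\frac12\mathbf 1_G$ are averages of indicators of $m$-subsets of $G$. So $\mathbf 1_A$ is a combination of these indicators with total absolute coefficient at most $4$.

Averaging (1) over the orderings of a $k$-set $A$ cancels $F_M$ by skew-symmetry. Hence $|\mathbf 1_A^\top g|/\sqrt k\le\|f_\theta\|_\infty/\omega$, and padding proves the claim for $g$. It follows from (1) that $\|F_M\|_\infty/k\lesssim\|f_\theta\|_\infty$.

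Now take disjoint $A,A'$ of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. List $A$ before $A'$, each in random order. The mean of $F_M$ is $\mathbf 1_A^\top M\mathbf 1_{A'}$ times a number in $[\omega^2,1]$, which proves the claim for such pairs. Padding inside disjoint ground sets handles smaller disjoint sets, since $2k\le n$. Splitting each set into three parts handles disjoint sets of size up to $k$.

Finally, $M$ has zero diagonal. For arbitrary $A,A'$ and a uniformly random $R\subseteq[n]$, we thus have $\mathbf 1_A^\top M\mathbf 1_{A'}=4\,\mathbb E\,\mathbf 1_{A\cap R}^\top M\mathbf 1_{A'\setminus R}$. □

### A.2 Screening the Rows

We test norms along random sign vectors, as is done on the Euclidean ball in [4].

*Proof of Claim 2.* Fix $v\in\mathcal K$ and a batch of at most $k$ rows. Probe $u^\top Mv/k$ with fresh random signs $u$ on the batch, and multiply the estimate by $ku_i$. The result is unbiased for $(Mv)_i$. Thus $\tilde O(1+k^2/\tau^2)$ rounds estimate all these coordinates within $\tau/4$, with failure probability $e^{-L}$.

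For each rate $p$ and each power of two $s<4n$, put $\tau_s^2=skp\epsilon^2/(nL)$. Draw $sL$ vectors $v$, each consisting of random signs on a uniform $k$-set. Estimate $(Mv)_i$ within $\tau_s/4$ for all $i\in S_p\cup S_p'$, and flag $i$ if some estimate has magnitude at least $\tau_s/2$. Let $H$ consist of $S_{p_0}\cup S'_{p_0}$ and all flagged rows.

*Cost.* We abort in the negligible event that some $|S_p|$ or $|S'_p|$ exceeds $Lpn$. Since $pn\ge k$, each pair $(p,s)$ costs
$$\tilde O\big(s\,(pn/k)(1+k^2/\tau_s^2)\big)=\tilde O(n^2/\epsilon^2).$$

*Large rows are flagged.* Let $X=(Mv)_i$, so that $\mathbb EX^2=\frac kn\|M_i\|^2$ and $X^2\le n\,\mathbb EX^2$. Suppose that $\mathbb P(|X|\ge\tau_s)<1/s$ for every $s$. The largest $s$ is at least $2n$, so
$$\mathbb EX^2\le(1+2\log_24n)\tau_1^2+\tfrac12\mathbb EX^2.$$
This gives $\|M_i\|^2\le p\epsilon^2/2$. If $h_i=p>p_0$, then $\|M_i\|^2>p\epsilon^2/2$, so some $s$ has $\mathbb P(|X|\ge\tau_s)\ge1/s$. All $sL$ vectors miss this event with probability at most $e^{-L}$.

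*Few rows are flagged.* When the estimates are accurate, a flag requires $|X|\ge\tau_s/4$. By Markov's inequality, a row tested at rate $p$ is flagged with probability $\tilde O(\|M_i\|^2/(p\epsilon^2))$. It is tested with probability at most $2p$. Summing over $i$ and $p$ gives $\tilde O(\beta^2/\epsilon^2)$ expected flags. Also $\mathbb E|S_{p_0}\cup S'_{p_0}|\le4n/k$. □

### A.3 Regret Analysis

*Proof of Theorem 2.* Fix a finitely supported prior, and let $\pi^*$ be an optimal ranking for $\theta$. Take $\epsilon_0=L^Cn/\sqrt T$ large enough that screening uses at most $T/2$ rounds whenever $\epsilon_0\le\epsilon\le1$.

Below, $t$ ranges over the remaining rounds and $\mathbb E_t$ conditions on the history, including $U$ and $U'$. Put $\bar\theta=\mathbb E_t\theta$ and $\bar M=\mathbb E_tM$. The output maximizes $f_{\bar\theta}$, so its Bayesian regret is at most the average over $t$ of $\mathbb Ef_{\theta-\bar\theta}(\pi^*)$.

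Let $Z$ be a finitely valued random variable defined before these rounds. Let $I_t$ be its mutual information with round $t$, given the history. Rewards are subgaussian with variance proxy $2$ under the posterior. By the Donsker–Varadhan inequality, a shift $\delta$ in their mean therefore costs relative entropy at least $\delta^2/4$. Claim 1 and Cauchy–Schwarz then give, for each of our $\tilde O(1)$ designs,
$$\mathbb E_t\,\lambda\big(\mathbb E_t[\theta\mid Z]-\bar\theta\big)^2\lesssim I_t,\qquad\sum_t\mathbb EI_t\le\log|\operatorname{range}Z|.\tag{2}$$
Here $\lambda$ is drawn from the design, and the second bound is the chain rule.

**Step 1: the item-level term.** One design probes $z^\top g/\sqrt k$, where $z$ consists of random signs on a uniform $k$-set. With $Z=\pi^*$, (2) gives $\mathbb E_t\|\mathbb E_t[g\mid Z]-\mathbb E_tg\|^2\lesssim nI_t$. The first term of (1) thus contributes $\tilde O(\sqrt{nk/T})$ on average. It is also always $\tilde O(B)$, and it vanishes for WK.

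**Step 2: decomposing the pairwise term.** For $a<b$, the weight $W(w_a,w_b)=w_aw_b-\bar ww_a+\bar ww_b$ is a sum of three products. Also, $a<b$ exactly when some dyadic interval has $a$ in its left half and $b$ in its right half, and that interval is unique.

Choose one of the products and one dyadic level at random. Give the intervals at that level independent signs. Place the signed first factor on their left halves and the signed second factor on their right halves, and round all entries independently and without bias. This produces $u,v\in\{0,\pm1\}^n$ supported on $\pi^*$ such that
$$F_A(\pi^*)=3\lceil\log_2k\rceil\,\mathbb E[u^\top Av\mid\theta]\quad\text{for every matrix }A.$$
It remains to bound $\frac1k\mathbb E\,u^\top(M-\bar M)v$.

Split $u$ and $v$ according to the values of $h_i$. At a cost of $\tilde O(1)$, we may assume that $h_i=h$ on the support of $u$ and $h_j=h'$ on the support of $v$, for fixed rates $h,h'$.

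Let $x_p$ be the restriction of $u/p$ to $S_p$, and let $y_q$ be the restriction of $v/q$ to $S'_q$. Starting from $(p,q)=(h,h')$, repeatedly double the smaller rate until both equal $1$. This writes $uv^\top$ as a telescoping sum of $O(\log k)$ terms. Up to transposition, each has the form $\xi y^\top$ with $y=y_q$ and $p\le q$, and is one of the following:

- the *base term*, with $\xi=x_p$ and $(p,q)=(h,h')$;
- an *increment*, with $\xi=x_{2p}-x_p$ and $h\le p<1$.

Except with negligible probability, screening succeeds and, for all rates $p$, both $S_p$ and $S'_p$ have at most $Lpn$ elements and contain at most $Lpk$ items of $\pi^*$. Outside this event we set $\xi=y=0$, at a cost of $\tilde O(\beta(nT)^{-10})$.

Now $\xi$ is supported on $S:=S_{2p}$, and
$$\|\xi\|^2\lesssim k/p,\qquad\|y\|^2\lesssim k/q.$$
We apply (2) with $Z=(\xi,y)$, for which $\log|\operatorname{range}Z|\lesssim qk$.

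**Step 3: two designs for each term.** Put $d=\lceil\beta^2/\epsilon^2\rceil$ and
$$G=H\cup\{j:\mathbb P_t(y_j\ne0)>q\}.$$
Since $y$ has at most $Lqk$ nonzero entries, $|G|\le|H|+Lk$. Write $y=y_G+y'$, where $y_G$ is the restriction to $G$. Let $\Sigma=\mathbb E_ty'y'^\top$, and let $P$ project onto its top $\min\{d,\operatorname{rank}\Sigma\}$ eigenvectors. Put $y''=y'-Py'$.

Both designs probe $z^\top Mz'/k$ with $z$ and $z'$ independent. The vector $z$ consists of random signs on a uniform subset of $S$ of size $\min\{k,|S|\}$. Unless $S$ is so large that $\xi=0$, this gives $\mathbb E_tzz^\top\succeq\frac k{2Lpn}I_S$.

In the first design, $z'$ is drawn in the same way from $G$. Thus $\mathbb E_tz'z'^\top\succeq\frac k{k+|G|}I_G$.

In the second design, draw $1/q$ independent posterior copies of $y'$. Discard a copy if one of its nonzero coordinates is shared with at least $L$ other copies. Let $z'$ be $q/L$ times the sum of the remaining copies with independent random signs. Then $z'\in\mathcal K$.

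Each coordinate is nonzero in a given copy with probability at most $q$. So a copy is discarded with probability at most $n/L!\le\frac12$, whatever its value. Hence $\mathbb E_tz'z'^\top\succeq\frac q{2L^2}\Sigma$.

Let $D=\mathbb E_t[M\mid Z]-\bar M$, with subscripts denoting submatrices. By (2),
$$\mathbb E_t\|D_{S,G}\|_F^2\lesssim pn(k+|G|)I_t,\qquad\mathbb E_t\|D_{S,[n]}\Sigma^{1/2}\|_F^2\lesssim\frac{pnk}qI_t.$$
Using the pseudoinverse, we also have $\mathbb E_t\|\Sigma^{-1/2}Py'\|^2=\operatorname{rank}P$. Put $d^*=\min\{n,|H|+Lk+d\}$. Conditioning on $Z$ and applying Cauchy–Schwarz gives
$$\tfrac1k\big|\mathbb E_t\,\xi^\top(M-\bar M)(y_G+Py')\big|\lesssim\sqrt{nd^*I_t/q}.$$
By (2), the expectation of the right side, averaged over $t$, is $\tilde O(\sqrt{nk\,\mathbb Ed^*/T})$.

**Step 4: the remainder.** For the base term, $y$ is supported on $H$, so $y''=0$. For an increment, $y''$ is supported on $S_q'$ and satisfies
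$$\|y''\|\le\|y\|,\qquad\|\mathbb E_ty''y''^\top\|_{\rm op}\le\operatorname{tr}\Sigma/d\lesssim k/(qd).$$
Jensen's inequality gives $\mathbb E\|\bar M_{S,S'_q}\|_F^2\le\mathbb E\|M_{S,S'_q}\|_F^2\lesssim pq\beta^2$. Therefore
$$\tfrac1k\mathbb E|\xi^\top\bar My''|\lesssim\frac1k\sqrt{\frac kp\cdot\frac k{qd}\cdot pq\beta^2}\le\epsilon.$$

Next condition on $(\theta,u,v)$. The coordinates of $x_{2p}-x_p$ are independent and centered, have variance at most $1/p$, and are independent of $S'_q$. They occupy at most $k$ rows, each with $\|M_i\|^2\le p\epsilon^2$. Hence $\mathbb E\|\xi^\top M_{[n],S'_q}\|^2\le qk\epsilon^2$, and
$$\tfrac1k\mathbb E|\xi^\top My''|\lesssim\tfrac1k\sqrt{qk\epsilon^2\cdot k/q}=\epsilon.$$
This last bound uses only the support and length of $y''$. It is unaffected by the dependence of $P$ on the subsamples.

Since $k\le n/k$, the pairwise term contributes in total
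$$\tilde O\Big(\epsilon+\sqrt{\tfrac{nk}T\min\{n,\ n/k+\beta^2/\epsilon^2\}}\Big).$$
The choices $\epsilon=\epsilon_0$ and $\epsilon=\epsilon_0+(nk\beta^2/T)^{1/4}$ give the third and second entries of $\Psi$. The pairwise term is also always $\tilde O(\beta)$. If the chosen $\epsilon$ exceeds $1$, we use this last bound, skip screening, and run only the design of Step 1.

**Step 5: removing the prior.** We use minimax duality, as in [11]. On a finite set of parameters, the regret vectors of randomized policies form a convex set. Our bound holds for every prior, so by the separating hyperplane theorem one policy achieves twice the bound at all these parameters.

The bound does not depend on the size of the set. Take it to be an $\eta$-net of the ball. By Pinsker's inequality, passing to the whole ball costs $O(\eta\sqrt T)$ per recommendation, and $\eta$ can be arbitrarily small. □

## B Lower Bounds – Omitted Details

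Section B.1 gives two tools for adaptive policies, and Section B.2 proves Proposition 1. Sections B.3 to B.5 prove Theorem 3. We treat the output as the ranking of round $T+1$.

### B.1 Two Tools

**Claim 3.** *Run a policy under mean rewards $f^0$ or $f^1$. Stop at a round $\varrho\le T+1$, after its ranking is chosen and before its reward is seen. Suppose that always $\sum_{t<\varrho}(f^1-f^0)^2(\pi^t)\le\eta\le\frac12$. Then every $\zeta\in[0,1]$ determined at the stop satisfies $\mathbb E_1\zeta\le2\mathbb E_0\zeta+e^{-1/(12\eta)}$.*

*Proof.* Under $f^1$, the log-likelihood ratio is at most $\eta/2$ plus a martingale with Gaussian increments and total conditional variance at most $\eta$. It exceeds $\ln2$ with probability at most $\exp(-(\ln2-\frac14)^2/(2\eta))\le e^{-1/(12\eta)}$. □

The next claim is a Gaussian analogue of the polynomial method for noisy queries [12].

**Claim 4.** *Let $x$ be a word over a finite alphabet. An adaptive procedure reads at most $J$ symbols of $x$ and receives a bounded number of observations $y_t=\delta_t(x)+\mathcal N(0,1)$. Each function $\delta_t$ is chosen from the past and is a sum of functions of two symbols. Suppose that always $\sum_t\max_x\delta_t(x)^2\le J$. Then the probability of any output event differs by at most $2\cdot4^{-J}$ between uniform $x$ and $11J$-wise uniform $x$.*

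*Proof.* Call the event $E$. With the $y_t$ drawn as independent standard normals, define the entire function
$$\Phi_x(z)=\mathbb E\Big[\mathbf 1_E\exp\Big(z\sum_t\delta_t(x)y_t-\frac{z^2}2\sum_t\delta_t(x)^2\Big)\Big].$$
The probability of $E$ under $x$ is $\Phi_x(1)$.

On $|z|=2$, the exponential has modulus at most $e^{2J}$ times its value at $\operatorname{Re}z$, and that value has mean one. By Cauchy's estimate, the $j$th Taylor coefficient has modulus at most $e^{2J}2^{-j}$. Truncating after order $5J$ changes $\Phi_x(1)$ by at most $4^{-J}$.

For fixed observations and internal randomness, the procedure is a decision tree of depth $J$. At each leaf, the $j$th coefficient of the exponential is a polynomial of degree $j$ in the $\delta_t(x)$. The truncation is therefore a sum of functions of at most $11J$ symbols, and has the same mean under both laws. □

### B.2 The Basic Bounds

A *site* $j$ is a pair of items $(j,+1)$ and $(j,-1)$. For a set $X$ of sites, define
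$$N^X_{(j,e),(l,e')}=ee'\operatorname{sign}(l-j)\,\mathbf 1[j,l\in X].$$
This matrix is skew-symmetric and has zero row sums.

*Proof of Proposition 1.* Form $n'=\lfloor n/2\rfloor$ sites.

(a) Let $X$ be a uniform $k$-set of sites, and take $M=k\sigma N^X$ with $\sigma=c\min\{\beta,n/\sqrt T\}/k^2$. Then $\|M\|_F\le\beta$. Listing the positive items of $X$ in order earns at least $V:=\sigma\omega^2\binom k2$.

A fixed ranking that meets $X$ in $o$ sites has $|f|\le2\sigma o(o-1)$. The $j$th factorial moment of $o$ is at most $(k^2/n')^j$, and $k^2/n'\le3$. Hence
$$\mathbb E|f|\le C\sigma k^4/n^2,\qquad\mathbb Ef^2\le C\sigma^2k^4/n^2\le Cc^2/T.$$
By the first bound, a policy run on the zero reward outputs a ranking of value at least $V/2$ with probability at most $\frac14$. By the second bound and Pinsker's inequality, this probability is at most $\frac12$ in the true run when $c$ is small.

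(b) Include each site in $X$ independently with probability $p=k/n$. Put $x_{(j,e)}=e\mathbf 1[j\in X]$ and
$$\theta=\frac{\kappa\sigma}n(x\mathbf 1^\top-\mathbf 1x^\top),\qquad\sigma=\frac{\min\{B,\sqrt{nk/T}\}}{kL^3}.$$
By (1), $f_\theta(\pi)=\sigma\sum_a\alpha_ax_{\pi_a}$ with $|\alpha_a-\bar ww_a|\le k/n$. Thus $\alpha_a\in[\omega^2/2,2]$. With probability at least $c$ we have $k/4\le|X|\le k$. In that case $\|\theta\|^2\le2k^2\sigma^2\le B^2$, and the optimum is at least $\sigma\omega^2k/8$.

Call a site *noticed* if it appears in the output or in more than $1/(L\sigma)^2$ rounds. At most $k+TkL^2\sigma^2$ sites are noticed. Apply Claim 3 to the membership of each site, with the others fixed and $\eta=4/L^2$. Up to a negligible term, the expected number of noticed sites in $X$ is at most
$$4p(k+TkL^2\sigma^2)\le4k^2/n+4k/L^4.$$
For large $n$ and $C_0$, this is an arbitrarily small multiple of $\omega^2k$. Each such site adds at most $2\sigma$ to the value of the output, so Markov's inequality completes the proof. □

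### B.3 An Instance That Tests a Code

Set
$$Q=2^\nu=L^5,\quad\ell=3\nu,\quad q_1=q/L^8,\quad J=q/L^{26},\quad m=\lceil nq/k\rceil.$$
Let $s\in[k/(2L^{16}),k/L^{16}]$ be a multiple of $\nu q_1$.

**The code.** We use the standard construction of limited independence from expansion [13]. Choose $q$ triples in $[q_1]$ such that every nonempty family of at most $11J$ of them covers some point exactly once. Random triples work. Indeed, a violating family of $t$ triples covers at most $v=\lfloor3t/2\rfloor$ points, and such a family exists with probability at most
$$\binom qt\binom{q_1}v(v/q_1)^{3t}\le\big(Cq\sqrt t/q_1^{3/2}\big)^t\le(C'/L)^t.$$

A *message* is an element $z\in(\mathbb F_2^\nu)^{q_1}$. Its *codeword* lists the sums of $z$ over the $q$ triples. Any $11J$ triples are linearly independent, so the codeword of a uniform message is $11J$-wise uniform. We also regard the $\nu q_1$ message bits as signs.

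**The items.** There are three kinds, and any unused items receive zero entries below.

- There are $k-2s$ ordered *head* items.
- There are $s$ *switches*, divided into equal blocks, one for each message bit.
- There are $n_1=\lfloor n/(4qQ^3)\rfloor$ sites for each *label*. A label consists of a triple and an assignment $\xi$ to its $\ell$ bits.

A site *matches* a message if its assignment $\xi$ agrees with that message.

Put $p=2s/(qn_1)\le k/n$. For $i\in[m]$, let $Y_i$ contain each site independently with probability $p$. Given a word $x_i\in(\mathbb F_2^\nu)^q$, let $X_i$ consist of the sites of $Y_i$ whose three assigned symbols sum to the symbol of $x_i$ at their triple.

Under the *null law*, the words are independent and uniform. Under the *planted law*, the word at a uniform index $i^*$ is replaced by the codeword of a uniform message $z$.

**The reward.** Let $N$ be $\sum_iN^{X_i}$ plus the known skew-symmetric matrix with the following entries:

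- $qL^3$ from each head item to each later head item;
- $L^6s/k$ from each head item to each switch;
- $L^2\nu q_1\xi_v$ from each switch of bit $v$ to both items of each site whose label assigns $\xi_v$ to that bit.

With $\Pi=I-\mathbf 1\mathbf 1^\top/n$, take
$$M=k\sigma\,\Pi N\Pi,\qquad\sigma=\frac{\min\{\beta\sqrt{k/(nq)},\ n\sqrt{q/T}\}}{k^2L^{17}}.$$
Then $M\mathbf 1=0$ and $f=\sigma F_{\Pi N\Pi}$.

A *chain* is a sequence of messages that goes from all $-1$ to all $+1$, raising one bit at a time. A site matches a chain if it matches one of its messages.

**Claim 5.** *Under the planted law, the following hold with probability at least $0.99$.*

1. *Every $|Y_i|\le k$, and any two sites lie together in at most $L$ of the $Y_i$.*
2. *For every set $S$ of at most $k$ sites and every $R\in[k]$, the numbers $o_i=\min\{|S\cap Y_i|,R\}$ satisfy*
$$\sum_io_i\le2mp|S|+|S|L,\qquad\sum_io_i(o_i-1)\le Cmp^2|S|^2+R|S|L.$$
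3. *For every $i\ne i^*$ and every chain, at most $s/L^2$ sites of $X_i$ match the chain.*
4. *At least $s$ sites of $X_{i^*}$ match $z$.*

*Part 2 fails with negligible probability under either law. Part 1 implies $\|M\|_F\le\beta$.*

*Proof.* Parts 1 and 4 follow from binomial tail bounds. The relevant means are at most $k/4$, at most $mp^2\le2L^{-40}$, and exactly $2s$.

For part 2, use $p|S|\le1$ to get $\mathbb Ee^{o_i}\le e^{2p|S|}$ and
$$\mathbb Ee^{o_i(o_i-1)/R}\le1+\sum_{j\ge2}\frac{(p|S|)^j}{j!}\cdot\frac{j(j-1)}Re^j\le1+\frac{Cp^2|S|^2}R.$$
For nonempty $S$, each inequality thus fails with probability at most $e^{-|S|L}$. Take a union bound over $S$ and $R$.

For part 3, fix $i$ and a chain. At most $\ell+1$ labels per triple match the chain. Except with probability $e^{-q/(3Q)}$, at most $2q(\ell+1)/Q$ triples have a matching label with the sum required by $x_i$. The expected number of matching sites in $X_i$ is then at most $4s(\ell+1)^2/Q\le s/(2L^2)$. The actual number exceeds $s/L^2$ with probability at most $e^{-s/(6L^2)}$. A union bound over the $m(\nu q_1)!\le e^{q/L^6}$ choices finishes this part.

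Finally, under part 1 the four components of $N$ have disjoint supports and squared norms at most $4Lmk^2$, $k^2q^2L^6$, $2ks$ and $n\ell sL^4\nu q_1$. Their sum is at most $L^8nkq$, which gives $\|M\|_F\le\beta$. □

### B.4 Only the Codeword Is Profitable

**Claim 6.** *On the event of Claim 5, every ranking that meets $Y_{i^*}$ in at most $J$ sites is suboptimal by at least $\sigma s^2/(3L^2)$.*

*Proof.* **Removing $\Pi$.** The vector $\rho=N\mathbf 1$ has $\|\rho\|_\infty\le kqL^3$, because the site entries in each switch row cancel. Since $\Pi N\Pi=N-(\rho\mathbf 1^\top-\mathbf 1\rho^\top)/n$, we have
$$|F_{\Pi N\Pi}-F_N|\le kqL^3\le4s^2/L^5.$$

**Moving the head to the top.** Given $\pi$, let $\pi'$ list all head items in order, followed by the last $2s$ non-head items of $\pi$ in their original order. We show that $F_N(\pi')\ge F_N(\pi)$.

We may assume that the head items in $\pi$ are the first ones and appear in order, since arranging this cannot lower $F_N$. Give unlisted items weight zero. In passing to $\pi'$, every head weight rises and every other weight falls, possibly by zero. The total rise and total fall have a common value $\Delta$.

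Consider pairs that are not both in the head. Their entries have magnitude at most $q$. Changing one weight by $\delta$ changes a pair's coefficient by at most $2|\delta|$. The only pairs with nonzero entries that change order are head–switch pairs, and they move to the favorable order. These pairs therefore lose at most $8kq\Delta$ in total.

Now consider two head items whose weights rise by $\delta$ and $\delta'$. Their coefficient rises by at least $\omega^2(\delta+\delta')/10$, as follows.

- If one was unlisted, the coefficient rises from zero to at least $\omega^2$.
- If both were listed and the weights are constant, then $\delta=\delta'=0$.
- For DCG weights, $W$ has slope at least $w_k-\bar w$ in each argument on $[w_k,1]^2$. This is at least $w_k/8$, because at least half of the ranks beyond $k$ have weight at most $\frac34w_k$.

The head pairs thus gain at least $qL^3k\omega^2\Delta/20\ge8kq\Delta$.

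**Evaluating the tail.** The last $2s$ weights are within $C/L^{16}$ of $w_k$. The entries of listed pairs involving these positions have total magnitude at most $2L^6s^2$. Replacing these weights by $w_k$ therefore costs at most $Cs^2/L^{10}$. After this replacement,
$$F_N(\pi')=F_0+w_k^2\Big[\Gamma n_{\rm sw}+L^2s\sum_j(\ell-d_j)+F_{\rm hid}\Big].$$
Here $F_0$ and $\Gamma\ge L^6s/2$ do not depend on the tail. The number of listed switches is $n_{\rm sw}$, and $F_{\rm hid}$ is the unweighted contribution of $\sum_iN^{X_i}$.

The sum runs over listed site items $j$, and $d_j=\sum_v(1-\xi_v\bar z_v(j))\ge0$, where $v$ ranges over the $\ell$ bits in the label of $j$. The number $\bar z_v(j)\in[-1,1]$ is the fraction of block $v$ listed before $j$ minus the fraction listed after $j$.

Since $n_{\rm sw}\le s$ and $\Gamma\ge L^2s\ell$, the bracket is at most
$$K-L^2s\sum_jd_j+F_{\rm hid},\qquad K:=\Gamma s+L^2\ell s^2.$$
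An item with $d_j\ge1$ loses at least $L^2s$ and adds at most $2sL$ to $F_{\rm hid}$. Such items can be dropped from this upper bound.

An item with $d_j<1$ has $\xi_v\bar z_v(j)>0$ for all its bits. Each $\bar z_v$ is nondecreasing along the list, so the sites $S$ of these items all match one chain. Put $R=\lfloor s/L^2\rfloor\ge J$. By part 3 of Claim 5 and the hypothesis on $Y_{i^*}$, we have $|S\cap X_i|\le R$ for every $i$. Part 2 now bounds the contribution of these items to $F_{\rm hid}$ by
$$2\sum_io_i(o_i-1)\le C(mp^2s^2+s^2/L)\le s^2/10.$$
The bracket is therefore at most $K+s^2/10$.

**A better ranking.** After the head, list the switches of the bits where $z$ is $+1$. Then list, in index order, the positive items of $s$ sites of $X_{i^*}$ that match $z$. End with the remaining switches. Every $d_j$ is zero and every hidden contribution is nonnegative, so the bracket is at least $K+\binom s2$. Since $w_k\ge1/L$, the gap absorbs both approximation errors. □

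### B.5 The Policy Does Not Find the Codeword

**Claim 7.** *Under the planted law, the output of any policy meets $Y_{i^*}$ in at most $J$ sites with probability at least $0.9$.*

*Proof.* Fix $i$ and write $Y=Y_i$. Let $S_t$ be the set of sites that appear in $\pi^t$. Put $\tau=L^{-5}$, and define the *charge* of site $j$ by
$$c_j(t)=\sigma^2\sum_{t'\le t}\mathbf 1[j\in S_{t'}]\min\big\{|(S_{t'}\cap Y)\setminus\{j\}|,\ J\big\}^2.$$
An *alarm* for $i$ occurs at the first round $t\le T+1$ in which one of the following holds:

- (a) $S_t\cap Y$ contains $L$ sites with $c_j(t-1)\le\tau$;
- (b) $\sum_{j\in Y}\min\{c_j(t),\tau\}>\tau J/2$.

In every round before an alarm, $|S_t\cap Y|\le L+J/2\le J$. It suffices to show that an alarm for $i^*$ is unlikely. We first work under the null law.

The matrices $N^{X_i}$ are unchanged by $\Pi$. Adding or removing a site $j$ of $Y$ therefore changes the mean reward in round $t$ by at most
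$$4\sigma\,\mathbf 1[j\in S_t]\,|(S_t\cap Y)\setminus\{j\}|.\tag{3}$$

**Case (a).** Fix $t$ and a set $I$ of $L$ sites. Condition on the whole instance except $Y\cap I$, and compute charges and alarms using $Y\cup I$. Let $E$ be the event that no alarm precedes round $t$, that $I\subseteq S_t$, and that $c_j(t-1)\le\tau$ for all $j\in I$.

Stop at round $t$, at an alarm, or when a charge in $I$ exceeds $\tau$, whichever comes first. By (3) and Cauchy–Schwarz, Claim 3 applies to the instances $Y\cup I$ and $Y\setminus I$ with $\eta=16L^2\tau$. Since $(1-p)^L\ge\frac12$,
$$\mathbb P(I\subseteq Y,\ E)\le p^L\big(4\,\mathbb P(I\subseteq S_t)+e^{-L^3/192}\big).$$
Summing over $I$ and $t$, and using $pk\le1$, bounds the probability of this case by $(T+1)(4/L!+n^Le^{-L^3/192})$. This is negligible.

**Case (b).** For a site $j$, let $\varrho_j$ be the first round with $c_j(t)>\tau$ or $|(S_t\cap Y)\setminus\{j\}|>J$, or $T+1$ if there is none. Put $\zeta_j=\min\{c_j(\varrho_j)/\tau,1\}$. Overlaps are at most $J$ before an alarm, so an alarm of type (b) implies $\sum_{j\in Y}\zeta_j>J/2$.

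The definition of $\zeta_j$ does not use the membership of $j$ in $Y$. Applying Claim 3 to that membership, with $\eta=16\tau$, gives
$$\mathbb E\sum_{j\in Y}\zeta_j\le1+4p\,\mathbb E\sum_j\zeta_j\le1+\frac{4pk\sigma^2}\tau\sum_{t\le T+1}\mathbb E\min\{|S_t\cap Y|,J\}^2.$$
By part 2 of Claim 5 with $R=J$, each expectation on the right has average at most $Ck^2/n$ over $i\in[m]$. The right side therefore has average at most
$$1+\frac{C\sigma^2Tk^4}{\tau n^2}\le1+\frac{CJ}{L^3}.$$
Since $J\ge L^4$, Markov's inequality bounds the average probability of this case by $C/L^3$.

**Passing to the planted law.** Condition on all the sets $Y_{i'}$ and all the words except $x_i$. We simulate the interaction until the alarm, using a procedure allowed by Claim 4.

In round $t$, call $j\in Y$ *exposed* if $c_j(t)>\tau$, and read the symbol of $x_i$ at its triple. Before an alarm, this takes at most $J/2$ reads in total.

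The mean reward is now a known quantity plus $\delta_t(x_i)$, the contribution to $\sigma F_{N^{X_i}}$ of pairs that contain an unexposed site. This is a sum of functions of two symbols. Fewer than $L$ unexposed sites of $Y$ appear in the round, so (3) and Cauchy–Schwarz give
$$\max_x\delta_t(x)^2\le16L\sum_{j\in Y\text{ unexposed}}\big(c_j(t)-c_j(t-1)\big).$$
Summed over the rounds before the alarm, the right side is at most $8L\tau J\le J$.

By Claim 4, replacing $x_i$ with a random codeword changes the alarm probability by at most $2\cdot4^{-J}$. Averaging over $i$ proves the claim. □

*Proof of Theorem 3.* Fix any policy. By Claims 5, 6 and 7, with probability at least $0.89$ under the planted law, the reward lies in the RKHS ball and the output is suboptimal by at least
$$\frac{\sigma s^2}{3L^2}\gtrsim\min\big\{\beta\sqrt{k/(nq)},\ n\sqrt{q/T}\big\}.$$
Some fixed reward in the ball therefore forces this expected regret, up to a constant factor. □
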